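\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\title{Partial Harmonization and the Scanner Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the trade-off between accuracy and site information for voxelwise prediction on large images, modeled as stationary ergodic random fields. No partially invariant method beats a lottery that draws a random group of sites containing the true one and harmonizes completely within that group. For the usual site-information penalty this needs no further assumption. For the label-conditional penalty we identify the condition that is needed, and show that it holds under voxelwise Gaussian noise whenever a finite-valued noise-free image determines the labels. We obtain the sharp form of the worst scanner syndrome at every level of site information. We also obtain an all-or-nothing law: with two sites, a local convolutional network that removes any fixed amount of site information is no more accurate than the best method that removes all of it.
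\end{abstract}

Harmonization methods predict labels $Y$ from an image $X$ through a representation $Z$ that says little about the site $S$. They are usually trained on a risk plus a finite multiple of a site-information penalty \cite{ganin,moyer18}, so they stop somewhere between unconstrained and invariant.

Moyer and Golland \cite{mg} studied the invariant end of this range and named the \emph{worst scanner syndrome}, in which the least informative site limits the predictor. They left open what happens when site information is positive, or when labels are correlated with sites, and they suggested that the best solutions lie between the two ends. One might hope that a small allowance of site information buys back most of the accuracy. With $k$ sites there are at most $\log k$ nats to hide, while an image has millions of voxels.

Here we characterize the whole curve in the limit of large images. Every point on it is attained by a lottery among fully harmonized methods. The encoder is arbitrary, the anatomy may be spatially correlated and may differ between sites, and the scanners need not be linear or Gaussian. We then evaluate the curve for ordered scanners, for independent voxels, and for two sites with different populations. Finally, we show that local convolutional networks face a staircase in place of this curve.

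Earlier work bounds the trade-off for a single observation \cite{zhao}, or solves invariant regression by optimal transport \cite{chzhen}. Closest to us is Kolchinsky's redundancy bottleneck \cite{kol24}, which is the label-conditional trade-off for one observation. Its invariant endpoint is the Blackwell redundancy, recently characterized for Gaussian models \cite{kol26}. Our results give the many-voxel limit of that curve for finite alphabets. Barni and Tondi \cite{barni} found the distortion at which one memoryless source can pass for another, and G\'acs and K\"orner \cite{gk} proved an all-or-nothing theorem for common functions of memoryless sources. Our proofs use the splitting of posteriors familiar from Bayesian persuasion \cite{kg}, and a change of measure like those in strong converses \cite{tw}.

\section{Partially Invariant methods on Large Images}

The site $S\in\{1,\dots,k\}$, $k\ge2$, has a law $\pi$ with positive entries. Given $S=s$, the field $(Y,X)=(Y_i,X_i)_{i\in\mathbb Z^d}$ has a law $P_s$ that is stationary and ergodic under the shifts $\tau_i$. Labels lie in a finite set $\mathcal Y$ and intensities in a standard Borel space. Write $\Lambda=\Lambda_N=\{-N,\dots,N\}^d$ and $n=|\Lambda|$. The norm $\|\cdot\|$ on measures is the $L^1$ norm.

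A \emph{method of size $N$} is a Markov kernel from $(S,X)$ to a standard Borel variable $Z$, together with a prediction $\hat Y=(\hat Y_i)_{i\in\Lambda}$. The prediction is a function of $Z$ with entries in a fixed finite set. We extend $P_s$ to include $Z$. The encoder may read the image outside $\Lambda$. It also knows the site, which gives it nothing extra when the image laws are distinct, since distinct ergodic laws are mutually singular.

A discriminator observes either $O=Z$ (the \emph{marginal} case) or $O=(Z,Y_\Lambda)$ (the \emph{conditional} case). Let $P_s^O$ be the law of $O$ at site $s$, and let $W=P(S=\cdot\mid O)$ be the discriminator's posterior. The respective penalties are
\[
I(Z;S)=H(\pi)-\E H(W),\qquad I(Z;S\mid Y_\Lambda)=H(S\mid Y_\Lambda)-\E H(W).
\]
The proof of the worst scanner bound in \cite{mg} replaces $p(z\mid y,s)$ by $p(z\mid y)$, so that bound belongs to the conditional case.

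We use either a \emph{loss risk} or the \emph{information risk},
\[
R=\E\,\frac1n\sum_{i\in\Lambda}\ell(\tau_iY,\hat Y_i)\qquad\text{or}\qquad R=\frac1nH(Y_\Lambda\mid Z),
\]
where $\ell$ is bounded, nonnegative, and depends on finitely many labels. We write $R(Q)$ for the risk computed under a law $Q$. There are three settings.
\begin{itemize}
\item[(a)] The discriminator is marginal and $R$ is a loss risk.
\item[(b)] The discriminator is conditional, $R$ is a loss risk, and the label posteriors \emph{decorrelate}. That is, for every site and every function $f$ of finitely many labels, with $f_i=f(\tau_iY)$,
\begin{align}\label{decor}
\frac1{n^2}\sum_{i,j\in\Lambda}\E_s\big|\Cov_s(f_i,f_j\mid X)\big|\to0 .
\end{align}
\item[(c)] The discriminator is conditional, $R$ is the information risk, and the label posteriors \emph{mix}. That is, for some $L'=L'(L)\ge L$ with $L'/L\to1$,
\begin{align}\label{mix}
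\beta_L:=\max_s\E_s\big\|P_s(Y_{\Lambda_L}\in\cdot\mid X,Y_{\mathbb Z^d\setminus\Lambda_{L'}})-P_s(Y_{\Lambda_L}\in\cdot\mid X)\big\|\to0 .
\end{align}
\end{itemize}

A sequence of methods, one of each size, is \emph{harmonized on} a set of sites $A$ if $\|P_s^O-P_t^O\|\to0$ for all $s,t\in A$. For $a\in[0,1]^k$ define the cost of full harmonization by
\[
\Phi_A(a)=\inf\ \limsup_{N\to\infty}\sum_{s\in A}a_sR(P_s),\qquad \Phi(a)=\Phi_{\supp a}(a).
\]
The infimum is over sequences harmonized on $A$, and is infinite if there are none. Risks are bounded and nonnegative, so each $\Phi_A$ is Lipschitz or identically infinite, and $\Phi_A$ increases with $A$. Hence $\Phi$ is lower semicontinuous.

We will also use that, for two laws $\mu,\mu'$ of a label patch $Y_B$ and any variable $U$,
\begin{align}\label{cont}
|H_\mu(Y_B\mid U)-H_{\mu'}(Y_B\mid U)|\le\|\mu-\mu'\|\,|B|\log|\mathcal Y|+\log2 .
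\end{align}
To see this, write both laws as mixtures with a common component of weight $1-\frac12\|\mu-\mu'\|$. Revealing the component changes a conditional entropy by at most $\log 2$.

\subsection{The Scanner Lottery}

Split the site distribution as a finite mixture $\pi=\sum_tp_tw_t$. A \emph{lottery} draws a ticket $T$ with $P(T=t\mid S=s)=p_tw_{t,s}/\pi_s$, without looking at the image. It then runs a method harmonized on $\supp w_T$, and outputs the result together with $T$.

\textbf{Proposition 1 (Lottery law):} Assume (a), (b) or (c), and let $\omega$ be a law on the probability simplex with mean $\pi$. Every sequence of methods with $N\to\infty$ and $W\to\omega$ in distribution satisfies
\begin{align}\label{law}
\liminf R\ \ge\ \int\Phi\,d\omega .
\end{align}
If the integral is finite, a diagonal sequence of lotteries has $W\to\omega$ and $R\to\int\Phi\,d\omega$. Consequently, for every continuous $G$ on the simplex,
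\begin{align}\label{env}
\lim_{N\to\infty}\ \inf_{\text{methods of size }N}\big(R+\E G(W)\big)=\min_{\omega\text{ with mean }\pi}\int(\Phi+G)\,d\omega .
\end{align}

\textbf{Proof:} The converse conditions on the discriminator's posterior, which makes the sites in its support look identical. This conditioning need not be something an encoder can carry out. We show that an encoder can imitate it on a random small patch.

\emph{Step 1: Lotteries.} Cut each relatively open face of the simplex into finitely many convex pieces of diameter at most $\eta$. For the pieces of positive $\omega$-mass, let $p_t$ be the mass and $w_t$ the mean. Then $\sum_tp_t\Phi(w_t)\le\int\Phi\,d\omega+O(\eta)$. On ticket $t$, use a harmonized sequence within $\eta$ of $\Phi(w_t)$.

Given $T=t$, the site has law $w_t$ and the laws of $O$ at the possible sites merge. Thus $W-w_T\to0$ in probability. The risk is the $p_tw_{t,s}$-weighted average of the site risks, up to $(\log k)/n$ in (c). Letting $\eta\to0$ slowly gives $W\to\omega$ and $\limsup R\le\int\Phi\,d\omega$.

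\emph{Step 2: Conditioning on the posterior.} Take any sequence with $W\to\omega$, and pass to a subsequence on which $R$ tends to its lower limit $r$. Fix an integer $M>k$ and let $J=\lfloor MW\rfloor/M$, rounded coordinatewise. Passing to a further subsequence, assume $P(J=a)\to p_a$ for each of the finitely many values $a$.

Fix $a$ with $p_a>0$ and let $A=\supp a$. For $s\in A$ put
\[
g_s(O)=\frac{\pi_s\one\{J=a\}}{W_s\,P(J=a)},\qquad Q_s=g_s(O)\,P_s .
\]
Since $W_s\ge a_s\ge1/M$ on $\{J=a\}$, eventually $g_s\le C:=2M/p_a$. By Bayes' rule, the law of $O$ under every $Q_s$ is its conditional law given $J=a$. Showing the dependence on $a$ by a superscript, we have
\begin{align}\label{cells}
R\ \ge\sum_{a:\,p_a>0}P(J=a)\sum_{s\in\supp a}a_sR(Q_s^a).
\end{align}
For a loss risk this follows from $\pi_s\one\{J=a\}\ge P(J=a)\,a_sg_s$. For the information risk it follows from $H(Y_\Lambda\mid Z)\ge H(Y_\Lambda\mid Z,J)$ and $\sum_sa_s\le1$.

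Steps 3 and 4 show that
\begin{align}\label{rigid}
\liminf\sum_{s\in A}a_sR(Q_s)\ \ge\ \Phi_A(a).
\end{align}
Then \eqref{cells} gives $r\ge\sum_ap_a\Phi(a)$. Because $\|J-W\|\le k/M$, the laws $(p_a)$ converge weakly to $\omega$ as $M\to\infty$. Lower semicontinuity of $\Phi$ now gives \eqref{law}.

\emph{Step 3: A random patch can be imitated.} Fix $L$ and let $B=\Lambda_L$. In (c) let $B'=\Lambda_{L'}$. In (a) and (b) let $B'=B$ and $\beta_L=0$. By martingale convergence there is a finite-valued function $\varphi$ of the image such that, for all $s$,
\[
\E_s\|P_s(Y_B\in\cdot\mid X)-P_s(Y_B\in\cdot\mid\varphi(X))\|\le1/L .
\]
Let $i$ be independent of everything else and uniform on $\mathcal I=\{i:i+B'\subseteq\Lambda\}$. Its size $n'=|\mathcal I|$ satisfies $n'/n\to1$. Define
\[
y=(\tau_iY)_B,\qquad x=\varphi(\tau_iX),\qquad
u=\begin{cases}(\tau_i\hat Y)_B&\text{in (a) and (b)},\\ (i,Z,Y_{\mathrm{past}(i)})&\text{in (c)}.\end{cases}
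\]
Here we divide $\mathcal I$ into its $|B'|$ residue classes modulo $2L'+1$. The cubes $j+B'$ in one class are disjoint, and $\mathrm{past}(i)$ is the union of those in the class of $i$ that precede $i$ lexicographically.

Let $q_s$ be the law of $(y,x,u)$ under $Q_s$. Write $P_s(y,x)$ for the law of $(Y_B,\varphi(X))$ under $P_s$. We claim that
\begin{align}\label{patch}
\limsup_{N\to\infty}\big\|q_s(y,x,u)-P_s(y,x)\,q_s(u\mid x)\big\|\le C(1/L+\beta_L).
\end{align}
By the ergodic theorem, the empirical law of $\varphi(\tau_iX)$ converges in $L^1(P_s)$. Since $g_s\le C$, we get $\|q_s(x)-P_s(x)\|\to0$. Let $q_s'$ be the law of $(y,x,u)$ obtained from $Q_s$ by redrawing $y$ from $P_s((\tau_iY)_B\in\cdot\mid X)$. Stationarity and the choice of $\varphi$ give $\|q'_s-q_s(x,u)P_s(y\mid x)\|\le C/L$. It remains to show $\limsup\|q_s-q_s'\|\le C\beta_L$.

In (a), $g_s$ is a function of $Z$, and $Z$ is independent of $Y$ given $X$. Hence $q_s=q_s'$.

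In (b), fix one of the finitely many values $(y^*,x^*,u^*)$ and let $f=\one\{Y_B=y^*\}$. The masses of this value under $q_s$ and $q_s'$ differ by $\E_s[g_s\Delta]$, where
\[
\Delta=\frac1{n'}\sum_{i\in\mathcal I}\big(f_i-\E_s[f_i\mid X]\big)\,\one\{\varphi(\tau_iX)=x^*,\ (\tau_i\hat Y)_B=u^*\}.
\]
Under $P_s$ and given $(X,Z)$, the indicators are constants and $Y$ has law $P_s(\cdot\mid X)$. Thus \eqref{decor} gives
\[
\E_s\Delta^2\le (n')^{-2}\sum_{i,j\in\mathcal I}\E_s|\Cov_s(f_i,f_j\mid X)|\to0,
\]
and so $\E_s[g_s\Delta]\to0$.

In (c), the chain rule applied within one residue class gives
\[
\sum_i\E_{Q_s}\KL\Big(Q_s(Y_{i+B'}\in\cdot\mid X,Z,Y_{\mathrm{past}(i)})\,\Big\|\,P_s(Y_{i+B'}\in\cdot\mid X,Y_{\mathrm{past}(i)})\Big)\le\KL(Q_s\|P_s)\le\log C .
\]
The average term over all of $\mathcal I$ is at most $|B'|(\log C)/n'\to0$. By Pinsker's inequality, redrawing $y$ from its $P_s$-law given $(X,Y_{\mathrm{past}(i)})$ changes $q_s$ by $o(1)$. The set $\mathrm{past}(i)$ lies outside $i+B'$. So by \eqref{mix}, Jensen's inequality and $g_s\le C$, dropping $Y_{\mathrm{past}(i)}$ from this conditioning costs at most $C\beta_L$. This proves \eqref{patch}.

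\emph{Step 4: The imitations are harmonized.} For each $L$, choose $N=N(L)$ sufficiently large, along a subsequence attaining the lower limit in \eqref{rigid}. Define a new method of size $L$ that outputs $u\sim q_s(\cdot\mid\varphi(X))$ at site $s\in A$, and is arbitrary at other sites. By \eqref{patch}, its joint law of $(Y_B,u)$ is within $o(1)$ of $q_s(y,u)$ as $L\to\infty$.

Since $O$ has the same law under all $Q_s$, the law $q_s(u)$ in (a), and $q_s(y,u)$ in (b) and (c), does not depend on $s\in A$. The new sequence is therefore harmonized on $A$.

In (a) and (b), the loss is a function of $(y,u)$ at all but $O(L^{d-1})$ voxels of $B$. At each of these voxels its $q_s$-expectation differs from $R(Q_s)$ by $O(1-n'/n)$. In (c), the chain rule within each residue class gives $H_{q_s}(y\mid u)\le|B'|\,H_{Q_s}(Y_\Lambda\mid Z)/n'$, and we apply \eqref{cont} and $|B'|/|B|\to1$. In every setting the new risk at site $s$ is at most $R(Q_s)+o(1)$. This proves \eqref{rigid}, and hence \eqref{law}.

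Finally, the laws on the simplex with mean $\pi$ form a weakly compact set, on which $\int(\Phi+G)\,d\omega$ is lower semicontinuous. It is finite when $\omega$ is supported on the vertices. So \eqref{env} follows from \eqref{law} and Step 1. \hfill$\square$

Taking $G=-\lambda H$ in \eqref{env} solves the penalized problem of \cite{mg} for every $\lambda$, in terms of $\Phi$. Taking $G(w)=\lambda\max_sw_s$ penalizes the discriminator's accuracy instead.

In (b) and (c), harmonized sites have asymptotically equal risks, so $\Phi(w)=D(\supp w)$ on the simplex for an increasing set function $D$. If the label law is the same at all sites, the least limiting risk subject to $\limsup I(Z;S\mid Y_\Lambda)\le\gamma$ is then
\begin{align}\label{rd}
\min\big\{\E D(A):\ A\text{ a random set of sites},\ S\in A,\ I(S;A)\le\gamma\big\}.
\end{align}
For the lower bound, draw $W\sim\omega$ and then $S\sim W$, and take $A=\supp W$. For the upper bound, use $A$ as the ticket.

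\subsection{Cases with Decorrelating Posteriors}

Condition \eqref{mix} holds for independent voxels. It also holds for a high-temperature Potts prior seen through voxelwise independent noise with positive densities. The posterior is then a Potts model in an external field, and Dobrushin's comparison theorem \cite[Ch.~8]{georgii} gives $\beta_L=O(L^d\alpha^{L'-L})$ with $\alpha<1$. We may take $L'=L+\lceil\sqrt L\rceil$.

Condition \eqref{decor} is relative weak mixing in the sense of ergodic theory \cite{furst}. It can hold without any mixing of the anatomy, and it cannot be dropped. Part (i) below inverts the noise, as in the observability arguments of nonlinear filtering \cite{rvh}.

\textbf{Proposition 2:} (i) Suppose a site has a finite-valued stationary noise-free image $F$, and $Y$ is a shift-equivariant function of $F$. Suppose that given $F$ the $X_i$ are independent with laws $\mu_{F_i}$, where the laws $\mu_c$ are linearly independent (e.g.\ Gaussians with distinct means). Then \eqref{decor} holds at this site.

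(ii) Suppose site 1 violates \eqref{decor}. Let site 2 be equally likely, with the same label law and $X=Y$. Then \eqref{law} fails for the conditional discriminator and some loss.

\textbf{Proof:} (i) By $L^1$ approximation it suffices to treat functions of $F_B$ for a cube $B$. By Pinsker's inequality it then suffices to show $I(F_B;F_{j+B}\mid X)\to0$ as $|j|\to\infty$.

Let $X'$ be $X$ with the voxels $j+B$ deleted. It eventually contains any fixed cube of $X$, so martingale convergence gives $H(F_B\mid X')\to H(F_B\mid X)$. Equivalently, $I(F_B;X_{j+B}\mid X')\to0$. By linear independence, each pattern $c$ has a bounded function $\psi_c$ with $\E[\psi_c(X_{j+B})\mid F,X']=\one\{F_{j+B}=c\}$. Hence
\[
\Cov(\one\{F_B=b\},\one\{F_{j+B}=c\}\mid X')=\Cov(\one\{F_B=b\},\psi_c(X_{j+B})\mid X')\to0
\]
in $L^1$. There are finitely many patterns, so $I(F_B;F_{j+B}\mid X')\to0$. To finish, note that
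\[
I(F_B;F_{j+B}\mid X)\le I(F_B;F_{j+B},X_{j+B}\mid X')=I(F_B;F_{j+B}\mid X').
\]

(ii) There are an $f$ with values in $[0,1]$ and a sequence of sizes along which $n^{-2}\sum_{i,j}\E_1[\Cov_1(f_i,f_j\mid X)^2]\to c>0$. Use the loss $(f_i-\hat Y_i)^2$. Put $m_i=\E_1[f_i\mid X]$, and let $v=\E_1(f_0-m_0)^2\le\frac14$ be the Bayes risk of site 1.

Site 1 draws $Y'$ from the label posterior and outputs $Z=(X,Y')$. With $f_i'=f(\tau_iY')$ and $\theta=c/2$, the prediction is $\hat Y_i=m_i+\theta(f_i'-m_i)$. The overlap
\[
\rho=\frac1n\sum_{i\in\Lambda}(f_i-m_i)(f_i'-m_i)
\]
satisfies $|\rho|\le1$, $\E_1[\rho\mid Y]=0$ and $\E_1\rho^2\to c$. So $(1+\rho/2)P_1$ is a law of $(Y,Z)$ with the correct label marginal. Site 2 sees $Y$, and draws $Z$ so as to produce this law.

The likelihood ratio of $O$ lies in $[\frac12,\frac32]$. Any limit law of $W$ therefore lives on the interior of the simplex, where $\Phi\ge v$. By the ergodic theorem for $(Y,X)$ and $(Y',X)$, the average loss is $(1+\theta^2)v-2\theta\rho+o(1)$ in $L^1$. Thus
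\[
R\to(1+\theta^2)v-\theta c/2\le v-3c^2/16<v .
\]
Rounding predictions to a fine finite grid preserves the strict inequality. \hfill$\square$

\subsection{Worst Scanner Syndrome with a Budget}

We now return to the question of \cite{mg}, with no mixing assumption. Suppose the label law is the same at all sites. Let $I_s=\lim n^{-1}I(Y_\Lambda;X\mid S=s)$, and number the sites so that $I_1\ge\dots\ge I_k$. Call the scanners \emph{ordered} if, for all $s<t$, some Markov kernel applied to the image turns $P_s$ into $P_t$.

\textbf{Proposition 3:} If $\limsup I(Z;S\mid Y_\Lambda)\le\gamma$, then
\[
\limsup\frac{I(Y_\Lambda;Z)}n\ \le\ \max\big\{\E I_T:\ T\ge S,\ I(S;T)\le\gamma\big\}\ \le\ I_k+\frac{(I_1-I_k)\,\gamma}{-\log(1-\pi_k)},
\]
where $T$ ranges over random sites. For ordered scanners the first bound is attained.

\textbf{Proof:} The conditional Shannon--McMillan theorem \cite{wz} states that $-n^{-1}\log P_s(Y_\Lambda\mid X)$ converges in $L^1(P_s)$ to the constant $e_s=\lim n^{-1}H(Y_\Lambda\mid X,S=s)$. For the measures $Q_s\le CP_s$ of Step 2, this gives
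\[
H_{Q_s}(Y_\Lambda\mid Z)\ge H_{Q_s}(Y_\Lambda\mid X,Z)\ge\E_{Q_s}[-\log P_s(Y_\Lambda\mid X)]-\log C=ne_s-o(n).
\]
The left side is the same for all $s\in A$. So Step 2 applies with $\Phi$ replaced by the lower semicontinuous function $a\mapsto e_{\max\supp a}\sum_sa_s$. Along a subsequence with $W\to\omega$, we get $\limsup I(Y_\Lambda;Z)/n\le\int I_{\max\supp w}\,d\omega(w)$.

Draw $W\sim\omega$ and then $S\sim W$, and let $T=\max\supp W$. Then $T\ge S$ and $I(S;T)\le H(\pi)-\int H\,d\omega\le\gamma$. This is the first bound.

Given $T=t<k$, site $k$ has probability zero, so the law of $S$ has divergence at least $-\log(1-\pi_k)$ from $\pi$. Hence $P(T<k)\le\gamma/(-\log(1-\pi_k))$, which gives the second bound.

For ordered scanners, draw $T$, degrade the image to scanner $T$, and output both. Then $I(Z;S\mid Y_\Lambda)=I(S;T)$ and $I(Y_\Lambda;Z)/n\to\E I_T$. \hfill$\square$

At $\gamma=0$ this is the worst scanner bound, per voxel. For $\gamma>0$ the gain is at most linear in $\gamma$. With two ordered scanners, it is optimal to leave a random fraction of the good images untouched and to degrade the rest all the way.

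\subsection{Independent Voxels}

\textbf{Proposition 4:} Suppose that at each site the pairs $(Y_i,X_i)$ are i.i.d.\ with finite alphabets, and that the loss at $i$ involves only the label $Y_i$. In each of (a), (b) and (c), $\Phi_A(a)$ is the minimum of $\sum_{s\in A}a_sR(P_s)$ over methods of size $0$ that read only $X_0$ and give $O$ exactly the same law at all sites of $A$.

\textbf{Proof:} Applying such a method independently at every voxel gives one inequality.

For the other, take a method of size $N$ and let $i$ be uniform on $\Lambda$. Set $U=(i,Z)$ in (a). Otherwise set $U=(i,Z,Y_{<i})$, where $Y_{<i}$ lists the earlier labels in $\Lambda$. At each site $Y_i\to X_i\to U$ is a Markov chain. This defines single-voxel kernels $K_s(du\mid x)$ with the same risks, by the chain rule in case (c). The distances $\|P_s^O-P_t^O\|$ do not increase.

It remains to take a limit. Let $\nu=\sum_{s,x}K_s(\cdot\mid x)$, and replace $u$ by its prediction together with the vector of densities $(dK_s(\cdot\mid x)/d\nu)_{s,x}$. This statistic is sufficient, so risks and distances are unchanged. The kernels are now described by a measure of fixed mass on a fixed compact space. Their normalizations, risks and distances are all integrals of continuous functions. A weak limit along a harmonized sequence is therefore exactly invariant and has the limiting risks. \hfill$\square$

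Thus $\Phi$ is the value of a finite linear program in (a) and (b). In (c), $D(A)$ is $H(Y_0)$ minus the Blackwell redundancy of the scanners in $A$, and \eqref{rd} gives the many-voxel limit of the redundancy bottleneck \cite{kol24}.

Unordered scanners can do much worse than the worst scanner. Let each label consist of $k$ independent fair bits, let scanner $s$ omit bit $s$, and let the sites be equally likely. An output invariant on $A$ cannot depend on any bit in $A$, so $D(A)$ is $|A|$ bits. At $\gamma=\log(k/j)$, for $j\in\{1,\dots,k\}$, we have
\[
\E|A|\ge e^{\E\log|A|}\ge e^{H(S\mid A)}\ge j,
\]
with equality for a uniform $j$-set containing $S$. Each scanner alone loses one bit per voxel, and each bit of site information removed doubles that loss.

\subsection{Site--Label Correlation and Image-to-Image Maps}

Proposition 1 places no restriction on $I(S;Y)$. It also covers a finite subject-level variable $V$, such as a diagnosis, that is correlated with the site. Suppose the fields given $(S,V)$ are stationary and ergodic, with distinct image laws, and apply the proposition with $(S,V)$ as the site. Up to constants, both $I(Z;S)$ and $I(Z;S\mid V)$ have the form $\E G(W)$, so \eqref{env} applies to them.

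The next result quantifies the observation of \cite{mg} that labels which reveal the site cannot be predicted invariantly. It includes generative harmonization of digitized images, where $Y=X$. Let $\bar d$ be Ornstein's distance between the label fields of two sites \cite{gns}. This is the limit of the least expected fraction of disagreeing voxels in $\Lambda$, over all couplings.

\textbf{Proposition 5:} Take two equally likely sites at which $Y$ is a function of $X$, and the loss $\one\{Y_i\ne\hat Y_i\}$. For $0\le\gamma\le\log2$, the least limiting risk subject to $\limsup I(Z;S)\le\gamma$ is
\[
\bar d\;H_b^{-1}(\log2-\gamma),
\]
where $H_b$ is the binary entropy function on $[0,\frac12]$.

\textbf{Proof:} For a harmonized sequence, couple the outputs of the two sites so that they agree with probability $1-o(1)$. The triangle inequality gives $R(P_1)+R(P_2)\ge\bar d-o(1)$. Conversely, one site can report its labels while the other transports its labels to the first site's law. Hence $\Phi(w)=\bar d\min(w_1,w_2)$.

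By concavity, $\int H\,d\omega\ge\log2-\gamma$ forces $\int\min(w_1,w_2)\,d\omega\ge t:=H_b^{-1}(\log2-\gamma)$. Equality holds when $\omega$ is uniform on $(t,1-t)$ and $(1-t,t)$. Now apply Proposition 1(a). \hfill$\square$

In the optimal method, each site imitates the other completely with probability $t$, and otherwise changes nothing.

\subsection{All-or-Nothing Harmonization}

A lottery makes one random decision for the whole image. Many networks cannot do this. Call a sequence of methods \emph{self-averaging} if, at every site and for every fixed cube $B$, the empirical distribution of the patches $(\tau_iY,\tau_i\hat Y)_B$ over $i+B\subseteq\Lambda$ differs from its mean by $o(1)$ in probability.

Local convolutional networks on digitized images are self-averaging. Suppose intensities take finitely many values, and $\hat Y_i$ is computed from the intensities and i.i.d.\ noise within a bounded distance of $i$, by the same rule at every $i$. The rule may depend on $s$ and $N$, and $Z$ may be any layer that determines $\hat Y$. Given $(Y,X)$, distant patches are independent, so a patch frequency has conditional variance $O(1/n)$. Its conditional mean is a linear function, with bounded coefficients, of finitely many patch frequencies of $(Y,X)$. These converge by the ergodic theorem.

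\textbf{Proposition 6:} Take a loss risk and either discriminator, without assuming \eqref{decor}. For every self-averaging sequence there are a subsequence and a partition $\mathcal P$ of the sites with two properties. The group containing $S$ can be recovered from $O$ with vanishing error probability, and
\[
\liminf R\ \ge\ \sum_{A\in\mathcal P}\Phi_A(\pi).
\]
In particular, with two sites, $\liminf H(S\mid O)>0$ implies $\liminf R\ge\Phi(\pi)$.

\textbf{Proof:} Pass to a subsequence on which all the distances $\|P_s^O-P_t^O\|$ converge. Join $s$ and $t$ if the limit is less than $2$, and let $\mathcal P$ consist of the connected components. Laws in different components are asymptotically singular, so the component can be recovered.

Now let $s$ and $t$ be joined. The empirical patch distribution of $\hat Y$ is a function of $O$, and in the conditional case so is that of $(Y,\hat Y)$. It concentrates under both $P_s^O$ and $P_t^O$, which share mass bounded away from zero. Its two means therefore differ by $o(1)$. The same holds throughout each component $A$.

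Run Steps 3 and 4 with $Q_s=P_s$. Then $q_s=q_s'$ exactly. The common law of $O$ was used there only to make the patch laws agree, and they now agree up to $o(1)$. Hence $\liminf\sum_{s\in A}\pi_sR(P_s)\ge\Phi_A(\pi)$, and we sum over $A$.

For the last claim, start from a subsequence attaining $\liminf R$. By Fano's inequality the two sites must lie in one group. \hfill$\square$

For independent voxels, Proposition 4 attains the value of each partition with a voxelwise rule, so the curve for these networks is exactly a staircase. In the setting of Proposition 5, a self-averaging method that removes one percent of the site information has limiting risk at least $\bar d/2$. A lottery removes the same amount with risk below $\bar d/1000$.

\section{Implications and Limitations}

Designing a partially invariant method reduces to two tasks. The first is full harmonization within groups of sites. The second is choosing the lottery, which in \eqref{rd} is a rate--distortion problem whose source is the site label. In the limit, nothing is gained by also making each image partly invariant.

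An intermediate amount of site information should be read with care. An optimal method can give some subjects their own scanner's accuracy and others the worst scanner's accuracy, and an average over subjects hides this.

With two sites, a local convolutional network whose limiting risk is below the cost of full harmonization reveals the site almost perfectly. If its training discriminator reports otherwise, that reflects the limits of the discriminator. This is consistent with a recent audit in which probes retrained on harmonized MRI recovered the site \cite{islam}.

These results are limits for stationary images with known distributions, and we give no convergence rates. They concern voxelwise tasks such as segmentation and synthesis, and do not cover a single diagnosis per image or generalization from finite training data. The lower bounds apply to any more restricted encoder, but for dependent voxels the matching lotteries may use image context outside $\Lambda$. For general fields $\Phi$ remains an optimization problem. We do not know whether \eqref{mix} can be weakened to \eqref{decor} for the information risk with unordered scanners.

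\subsection*{Broader Impacts}

The optimal methods described here treat otherwise identical subjects differently at random. They serve as benchmarks, and their optimality is not a recommendation for clinical use.

\begin{thebibliography}{99}

\bibitem{barni} M.~Barni and B.~Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. \emph{IEEE Trans. Inf. Forensics Secur.}, 2016. arXiv:1407.3704.

\bibitem{chzhen} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.

\bibitem{furst} H.~Furstenberg. \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton University Press, 1981.

\bibitem{gk} P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 1973.

\bibitem{ganin} Y.~Ganin et al. Domain-adversarial training of neural networks. \emph{JMLR}, 2016.

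\bibitem{georgii} H.-O.~Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, second edition, 2011.

\bibitem{gns} R.~M.~Gray, D.~L.~Neuhoff, and P.~C.~Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.}, 1975.

\bibitem{islam} M.~M.~Islam, G.~Garc\'ia Cuenco, J.~M.~Mart\'inez, and P.~Coup\'e. Frozen site-probe accuracy is not a standalone harmonization score: an audit of evaluation practice for multi-site MRI. arXiv:2610.14140, 2026.

\bibitem{kg} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{Amer. Econ. Rev.}, 2011.

\bibitem{kol24} A.~Kolchinsky. Partial information decomposition: redundancy as information bottleneck. \emph{Entropy}, 2024. arXiv:2405.07665.

\bibitem{kol26} A.~Kolchinsky. Redundancy and synergy in multivariate Gaussians via the Blackwell order. arXiv:2610.07360, 2026.

\bibitem{moyer18} D.~Moyer, S.~Gao, R.~Brekelmans, A.~Galstyan, and G.~Ver Steeg. Invariant representations without adversarial training. \emph{NeurIPS}, 2018.

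\bibitem{mg} D.~Moyer and P.~Golland. Harmonization and the worst scanner syndrome. arXiv preprint, 2021.

\bibitem{rvh} P.~Rebeschini and R.~van Handel. Phase transitions in nonlinear filtering. \emph{Electron. J. Probab.}, 2015. arXiv:1401.6450.

\bibitem{tw} H.~Tyagi and S.~Watanabe. Strong converse using change of measure arguments. \emph{IEEE Trans. Inf. Theory}, 2020.

\bibitem{wz} T.~Ward and Q.~Zhang. The Abramov--Rokhlin entropy addition formula for amenable group actions. \emph{Monatsh. Math.}, 1992.

\bibitem{zhao} H.~Zhao, C.~Dan, B.~Aragam, T.~S.~Jaakkola, G.~J.~Gordon, and P.~Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. \emph{JMLR}, 2022.

\end{thebibliography}

\end{document}
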